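\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\tf}{\hat{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{definition}{Definition}

\title{\textbf{A Transport Bound on the Speed of Reliable Non-Bayesian Social Learning with Monotone Degree-One Aggregation Rules}}
\author{Claude}
\date{Autonomous unpublished manuscript}

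\begin{document}
\maketitle

\begin{abstract}
A group that discards unpopular hypotheses aggressively learns quickly when it is right, but may never recover when it is wrong. We ask how fast it can safely learn from a given signal structure. There are finitely many states and signals, signals are independent, and the network is strongly connected. Agents aggregate beliefs by monotone rules that are homogeneous of degree one and may differ across agents and periods. We call the rules reliable if they learn almost surely, from all positive priors, on every subset of the states that contains the truth. We prove that under reliable rules some agent cannot sustain a convergence rate above an explicit optimal transport cost $\Gamma$ between log-likelihood ratios, which does not depend on the network. If every agent has at least $m$ neighbors of each signal type and $m$ is large, then reliable time-invariant rules, designed from the likelihoods, give every agent the rate $\Gamma-O(\log m/m)$. In contrast, on the complete graph one reliable time-varying schedule attains the general upper bound of Oukaci, Rodr\'iguez Farr\'es and Cerquides along a set of times of logarithmic density one. The constructions do not assume those authors' curvature bound. In binary examples $\Gamma$ is an arbitrarily small fraction of their upper bound, or an arbitrarily large multiple of every rate allowed by their curvature bound.
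\end{abstract}

\noindent\textbf{Keywords:} Non-Bayesian social learning, convergence rate, mislearning, optimal transport.

\section{Introduction}

In non-Bayesian social learning, each agent repeatedly pools the current beliefs of her neighbors and then applies Bayes' rule to a new private signal. The pooling rule has a large effect on how fast false hypotheses disappear. A rule that defers to the most skeptical neighbor removes them quickly. But it treats the truth in the same way whenever the truth happens to be unpopular, so a short run of misleading evidence can become a permanent error.

Oukaci, Rodr\'iguez Farr\'es and Cerquides \cite{ORC} allow the pooling rule to vary across agents and over time. They prove almost sure learning when its logarithmic curvature lies in $[-1,1]$. They also bound the convergence rate by $\bar h$, the expected value of the largest log-likelihood ratio observed in the network in one period. They leave the tightness of $\bar h$ open and conjecture that it can be improved.

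The proof of that bound uses the curvature only to know that the agents learn. We therefore keep monotonicity and homogeneity of degree one, and replace the curvature bound by the requirement that learning does occur. We call the rules \emph{reliable} if, for the given likelihoods, they learn from all positive priors on every subset of the states that contains the truth. With two states this just means learning in both states from all positive priors. Reliable rules may fail for other likelihoods, and their curvature may be arbitrarily large.

The obstacle to fast learning is the following. A rule that is homogeneous of degree one responds to the beliefs in a hypothesis only through their ratios. It cannot see how discredited the hypothesis already is. Suppose that the evidence about a discredited \emph{true} hypothesis can be coupled with the evidence about a discredited \emph{false} one, so that the first never exceeds the second by more than $\Gamma$. By monotonicity, rules that suppress the false hypothesis at a rate above $\Gamma$ also suppress the true one. Our main result is that, when every agent hears many neighbors of each signal type, there is asymptotically no other obstacle.

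We work with finitely many states, finite and independent signals, and a strongly connected network. Our contributions are the following.

\begin{itemize}
\item Under reliable rules, however heterogeneous and time-varying, some agent has a sustained (limit inferior) rate of at most an explicit transport cost $\Gamma$ (Theorem~\ref{thm:barrier}).

\item If each agent has at least $m$ neighbors of every signal type, with $m$ large, then smooth, reliable, time-invariant rules give every agent the rate $\Gamma-O(\log m/m)$, for all pairs of states at once (Theorem~\ref{thm:sharp}). The rules depend on the likelihoods. The error term does not depend on the size or shape of the network.

\item On the complete graph, one reliable schedule of power means attains $\bar h$ along a set of times of logarithmic density one, whatever the likelihoods. On other graphs the best limit superior is a last-passage constant (Theorem~\ref{thm:peak}).

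\item On the complete graph, a cautious subgroup that can identify the state lets all other agents sustain the analogue of $\bar h$ for their own signals (Theorem~\ref{thm:cautious}).
\end{itemize}

The question in \cite{ORC} thus has two answers for reliable rules. As a network-free bound on the limit superior, $\bar h$ is exact. As a bound on what all agents can sustain, it can be too large by any factor.

Our model descends from \cite{JMST} and from Molavi, Tahbaz-Salehi and Jadbabaie \cite{MTJ}, who introduced the curvature condition and showed that learning can fail without it. Log-linear pooling learns at a weighted average of the agents' relative entropies \cite{LJS,NOU}. Linear pooling is no faster \cite{KITS}, and our comparison of the beliefs with an unnormalized recursion follows the approach of that paper. Mitra, Richards and Sundaram \cite{MRS} reach the largest relative entropy $h_\star$ by placing an insulated Bayesian belief inside a minimum. Theorem~\ref{thm:cautious} adapts this idea. The best rate guaranteed in \cite{ORC} is also $h_\star$. The rate $\Gamma$ is at least $h_\star$ and can exceed it by any factor.

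The principle that excessive speed produces a lasting wrong consensus comes from work on agents who observe each other's actions \cite{HMST,HST,Brandl}. The closest result in form is Brandl's \cite{Brandl}, which bounds the slowest agent under arbitrary strategies and is tight in large networks. Those papers study the probability of a wrong action. We study the almost sure decay of beliefs, and both the bound and the coupling argument are different. Scala et al.\ \cite{SCMS} point out that this decay rate does not measure decision accuracy, and that it can be inflated at will by raising beliefs to a power. The update considered here excludes that operation, which is why the optimal rate is finite.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} states the bound and its sharpness, and Section~\ref{sec:exceed} gives the two ways of exceeding it. Section~\ref{sec:examples} contains examples, and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} conclude. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

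\section{Model}\label{sec:model}

\subsection{Mathematical Setup}

A directed graph $\cG$ links the agents $\cN=\{1,\dots,n\}$, where $n\ge2$. Agent $i$ hears the agents in $\cN_i$, and $i\in\cN_i$. The set of states $\Theta$ has $K$ elements, with $2\le K<\infty$. In each period $t\ge1$, agent $i$ observes a signal $\omega_{i,t}$ from a finite set $\Omega_i$. Its law in state $\theta$ is $\ell_i^\theta$. We write $\PP^\theta$ and $\E^\theta$ for probability and expectation in state $\theta$.

Let $\mu_{it}$ be the belief of agent $i$, and let $\mu_t(\theta)=(\mu_{jt}(\theta))_{j\in\cN}$. Aggregation followed by Bayes' rule gives
\begin{equation}\label{eq:update}
\mu_{i,t+1}(\theta)=\frac{\psi_{i,t}(\mu_t(\theta))\,\ell_i^\theta(\omega_{i,t+1})}{\sum_{\theta'}\psi_{i,t}(\mu_t(\theta'))\,\ell_i^{\theta'}(\omega_{i,t+1})}.
\end{equation}
We call the family $(\psi_{i,t})$ a \emph{schedule}.

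\subsection{Definitions and Assumptions}

\begin{hypothesis}\label{h1}
Each $\psi_{i,t}:(0,\infty)^n\to(0,\infty)$ is deterministic, depends only on the coordinates in $\cN_i$, is nondecreasing and homogeneous of degree one, and satisfies $\psi_{i,t}(\one)=1$.
\end{hypothesis}

\begin{hypothesis}\label{h2}
The graph $\cG$ is strongly connected.
\end{hypothesis}

\begin{hypothesis}\label{h3}
All likelihoods are positive. For any two states $\alpha\ne\beta$, some agent has $\ell_i^\alpha\ne\ell_i^\beta$. Given the state, the signals are independent across agents and periods.
\end{hypothesis}

\begin{hypothesis}\label{h4}
The priors are deterministic and positive.
\end{hypothesis}

\subsubsection{Reliable and Regular Schedules}

The same function is applied to every state. Hence \eqref{eq:update} can be run with any subset of $\Theta$ as the set of candidate states.

\begin{definition}[Reliability]
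A schedule is \emph{reliable} for the given likelihoods if the following holds for every $\Theta'\subseteq\Theta$, every $\alpha\in\Theta'$ and all positive priors on $\Theta'$. When \eqref{eq:update} is run on $\Theta'$, we have $\mu_{it}(\alpha)\to1$ for all $i$, $\PP^\alpha$-almost surely.
\end{definition}

Under Hypothesis~\ref{h3}, every schedule admitted in \cite{ORC} is reliable, by Theorem~1 of that paper.

\begin{definition}[Regularity]
A schedule satisfying Hypothesis~\ref{h1} is \emph{regular} if each $\psi_{i,t}$ is $C^2$, $\partial_j\psi_{i,t}>0$ everywhere for $j\in\cN_i$, and the weights $a_{ij}=\partial_j\psi_{i,t}(\one)$ do not depend on $t$.
\end{definition}

A regular schedule meets every requirement that \cite{ORC} places on the rules and weights, with a constant attention sequence, except possibly the curvature bound. With $f(z)=\log\psi_{i,t}(e^z)$, that bound reads
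\begin{equation}\label{eq:curv}
|\partial_j\partial_kf|\le\partial_jf\,\partial_kf\qquad(j\ne k).
\end{equation}
All schedules constructed below are regular.

\subsubsection{Rates and Transport Costs}

Let $\ts$ be the true state and let $\tf\ne\ts$. The \emph{sustained rate} and the \emph{peak rate} of agent $i$ are
\[
\underline r_i=\liminf_{t\to\infty}\tfrac1t|\log\mu_{it}(\tf)|,\qquad
\overline r_i=\limsup_{t\to\infty}\tfrac1t|\log\mu_{it}(\tf)|.
\]
For states $\alpha,\beta$ and a signal profile $\omega$, define the vector $Y^{\alpha\beta}(\omega)$ by
\[
Y_j^{\alpha\beta}(\omega)=\log\frac{\ell_j^\alpha(\omega_j)}{\ell_j^\beta(\omega_j)}.
\]
Its $j$th coordinate depends only on $\omega_j$. We write $Y_t^{\alpha\beta}=Y^{\alpha\beta}(\omega_t)$, and $h_j(\alpha,\beta)=\E^\alpha Y_j^{\alpha\beta}$ for the relative entropy. Four benchmarks for the pair $(\ts,\tf)$ are
\begin{align*}
h_\star&=\max_jh_j(\ts,\tf), & \bar h&=\E^{\ts}\max_jY_j^{\ts\tf},\\
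D_2&=\max_j\log\E^{\ts}e^{Y_j^{\ts\tf}}, & D_\infty&=\max_{j,\omega}Y_j^{\ts\tf}(\omega).
\end{align*}
Let $\ell^\theta=\bigotimes_j\ell_j^\theta$, and let $\Pi(\cdot,\cdot)$ denote the set of couplings of two laws.

\begin{definition}[Transport costs]
For $\ts\ne\tf$, set
\begin{align*}
W(\ts,\tf)&=\min_{\alpha,\beta\in\Theta}\ \min_{\pi\in\Pi(\ell^{\ts},\ell^\alpha)}\ \E_{(\omega,\omega')\sim\pi}\max_j\bigl[Y_j^{\ts\tf}(\omega)+Y_j^{\alpha\beta}(\omega')\bigr],\\
\Gamma(\ts,\tf)&=\min_{\alpha,\beta\in\Theta}\ \max_j\ \min_{\pi\in\Pi(\ell_j^{\ts},\ell_j^\alpha)}\ \max_{(u,u')\in\operatorname{supp}\pi}\bigl[Y_j^{\ts\tf}(u)+Y_j^{\alpha\beta}(u')\bigr].
\end{align*}
\end{definition}

The choice $\alpha=\beta$ is allowed, and gives $W\le\bar h$ and $\Gamma\le D_\infty$. The product of the optimal couplings of the individual agents gives $W\le\Gamma$. For $\alpha\ne\beta$, the term $Y^{\alpha\beta}$ is the evidence available to a society that agrees on $\beta$ while the truth is $\alpha$.

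Two agents have the same \emph{type} if they have the same signal set and likelihoods. The cost $\Gamma$ depends only on the set $\cT$ of types present. It does not depend on the graph or on how many agents have each type.

\begin{definition}[Rich networks]
A network is \emph{$m$-rich} if every $\cN_i$ contains at least $m$ agents of each type in $\cT$.
\end{definition}

For identical agents this only says that $|\cN_i|\ge m$ for all $i$.

\section{The Transport Bound and Its Sharpness}\label{sec:main}

\begin{theorem}[Transport bound]\label{thm:barrier}
Suppose Hypotheses~\ref{h1} to~\ref{h4} hold and the schedule is reliable. Then, for all $\ts\ne\tf$,
\[
\min_{i\in\cN}\underline r_i\ \le\ W(\ts,\tf)\ \le\ \min\{\bar h,\Gamma(\ts,\tf)\}\qquad\PP^{\ts}\text{-almost surely.}
\]
\end{theorem}

\begin{proof}See Appendix~\ref{app:barrier}.\end{proof}

The proof identifies how a faster schedule fails. Let $(\alpha,\beta)$ attain the minimum in $W$. Suppose the agents compare these two states, the truth is $\alpha$, and their priors favor $\beta$ strongly enough. Then with positive probability all of them reject the truth exponentially fast.

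The next theorem shows that on rich networks almost nothing more is needed for reliability than staying below $\Gamma$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix a finite set of types $\cT$ satisfying Hypothesis~\ref{h3}. There are constants $m_0$ and $C$, depending only on $\cT$, with the following property. On every strongly connected $m$-rich network with $m\ge m_0$, there is a regular, time-invariant, reliable schedule such that, for all positive priors, all $\ts\ne\tf$ and all $i$,
\[
\underline r_i\ \ge\ \Gamma(\ts,\tf)-C\,\frac{\log m}{m}\qquad\PP^{\ts}\text{-almost surely.}
\]
\end{theorem}

\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

Each agent consults a panel containing $m$ neighbors of each type. By default she takes a power mean of their beliefs. She lowers this value when the ratios between the panel's beliefs resemble those that a false hypothesis typically produces. The definition of $\Gamma$ ensures that this can be done monotonically while still letting a discredited truth grow. Combining the two theorems gives the optimal rate.

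\begin{corollary}\label{cor:exact}
In the setting of Theorem~\ref{thm:sharp}, the supremum of the rates that a reliable schedule satisfying Hypothesis~\ref{h1} can make every agent sustain almost surely lies in $[\Gamma-C\log m/m,\ \Gamma]$. One schedule reaches the lower end for all pairs $(\ts,\tf)$ simultaneously.
\end{corollary}

For comparison, we record a simple bound for rules of bounded curvature.

\begin{proposition}[Bounded curvature]\label{prop:curv}
Under Hypothesis~\ref{h3}, $h_\star\le D_2\le\Gamma\le D_\infty$. If the schedule satisfies the hypotheses of \cite{ORC}, including \eqref{eq:curv}, then $\overline r_i\le D_2$ for every $i$, $\PP^{\ts}$-almost surely.
\end{proposition}

\begin{proof}See Appendix~\ref{app:curv}.\end{proof}

Thus, whenever $\Gamma>D_2$ and $m$ is large, the schedule of Theorem~\ref{thm:sharp} is strictly faster than every schedule covered by \cite{ORC}, including the harmonic rule.

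\section{Exceeding the Bound with Time-Varying and Heterogeneous Rules}\label{sec:exceed}

Theorem~\ref{thm:barrier} says that some agent is slow at some arbitrarily late times. We now show that it cannot be extended to all late times or to all agents. We use the constant elasticity of substitution (CES) rules with uniform weights,
\[
M_{i,\rho}(x)=\Bigl(\frac1{|\cN_i|}\sum_{j\in\cN_i}x_j^\rho\Bigr)^{1/\rho},
\]
where $M_{i,0}$ is the geometric mean.

\begin{definition}[Last-passage rate]
For $u<t$, let $\Lambda_{u,t}$ be the maximum of $\sum_{s=u+1}^tY^{\ts\tf}_{j_s,s}$ over all sequences of agents with $j_s\in\cN_{j_{s+1}}$ for $u<s<t$. Set $\bar h_\cG=\lim_t\Lambda_{0,t}/t$.
\end{definition}

Since $\Lambda_{0,t}\le\Lambda_{0,u}+\Lambda_{u,t}$ and the signals are i.i.d., the limit exists and is constant $\PP^{\ts}$-almost surely, by the subadditive ergodic theorem \cite{Kingman}. Clearly $\bar h_\cG\le\bar h$, with equality on the complete graph.

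\begin{theorem}[Exact peak rate]\label{thm:peak}
Suppose Hypotheses~\ref{h1} to~\ref{h4} hold.
\begin{itemize}
\item[(i)] Every reliable schedule has $\overline r_i\le\bar h_\cG$ for all $i$, $\PP^{\ts}$-almost surely.
\item[(ii)] For $k\ge1$ let $t_k=2^{k^2}$. Put $\rho_t=-k$ if $kt_k\le t<t_{k+1}$, and $\rho_t=0$ at all other times. The schedule $\psi_{i,t}=M_{i,\rho_t}$ is regular and reliable. For all $\ts\ne\tf$ and all $i$, $\PP^{\ts}$-almost surely,
\[
\tfrac1t|\log\mu_{it}(\tf)|\to\bar h_\cG\quad\text{as $t\to\infty$ in }\mathcal D=\bigcup_k\,[k^2t_k,t_{k+1}).
\]
Moreover, $\sum_{t\in\mathcal D,\,t\le u}1/t\sim\log u$ as $u\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}See Appendix~\ref{app:peak}.\end{proof}

This schedule does not depend on the likelihoods. The agents mostly use a rule close to the minimum. Occasionally they return to log-linear pooling for long enough to undo any earlier error. The same protection can instead be supplied by a few agents at all times.

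\begin{theorem}[A cautious subgroup]\label{thm:cautious}
Let $\cG$ be complete and suppose Hypotheses~\ref{h3} and~\ref{h4} hold. Let $\cS\subsetneq\cN$ contain, for each pair of distinct states, an agent who distinguishes them. There is a regular, reliable schedule, depending only on $n$ and $\cS$, such that for all $\ts\ne\tf$ and all $i\notin\cS$,
\[
\underline r_i\ \ge\ \E^{\ts}\max_{j\notin\cS}Y_j^{\ts\tf}\qquad\PP^{\ts}\text{-almost surely.}
\]
\end{theorem}

\begin{proof}See Appendix~\ref{app:cautious}.\end{proof}

With identical agents, $\cS$ can be a single person. The rate of all the others then tends to $D_\infty$ as $n$ grows.

\section{Applications and Examples}\label{sec:examples}

\subsection{Binary Signals}

Consider two states and identical agents with binary signals. A favorable signal has probability $p$ under $\ts$ and $q<p$ under $\tf$. Then
\begin{equation}\label{eq:binary}
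\Gamma(\ts,\tf)=
\begin{cases}
\log\dfrac pq,&p>\frac12,\\[2ex]
\log\dfrac{p(1-p)}{q(1-q)},&p\le\frac12.
\end{cases}
\end{equation}
To see this, put $a=\log\frac pq$ and $b=\log\frac{1-q}{1-p}$. Under $\ts$, the variable $Y_j^{\ts\tf}$ equals $a$ with probability $p$ and $-b$ otherwise. The choice $\alpha=\beta$ costs $a$. The choice $(\alpha,\beta)=(\tf,\ts)$ costs $a+b$, because $p+(1-q)>1$ forces the two high values to meet. The choice $(\ts,\tf)$ costs $2a$ if $p>1/2$. If $p\le1/2$ it costs $a-b$, because every $a$ can be paired with a $-b$. The minimum of these costs is \eqref{eq:binary}.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
$p$&$q$&$h_\star$&$D_2$&$\Gamma$&$D_\infty=\lim_n\bar h$\\
\midrule
0.51&0.49&0.0008&0.0016&0.0400&0.0400\\
0.50&0.48&0.0008&0.0016&0.0016&0.0408\\
\bottomrule
\end{tabular}
\caption{Two problems with almost the same relative entropy and very different optimal sustained rates.}\label{tab}
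\end{table}

Table~\ref{tab} illustrates the two cases. If $p=\frac12+u$ and $q=\frac12-u$, then $\Gamma\sim4u$ and $D_2\sim16u^2$ as $u\to0$. The curvature bound therefore costs an unbounded factor. If $p=\frac12$ and $q=\frac12-u$, then $\Gamma=2h_\star\sim4u^2$, while $\bar h\ge(3a-b)/4\sim u$ for every $n\ge2$. Here no reliable society can make all its members sustain more than twice the rate of an isolated agent, and $\bar h$ is too large by an unbounded factor. The constants in Theorem~\ref{thm:sharp} are not uniform in $p$ and $q$.

\subsection{A Large Committee}

The committee in \cite[Section 5.2]{ORC} chooses among three states $\theta_V,\theta_T,\theta_C$. The probabilities of a favorable signal are $(0.7,0.3,0.7)$ for engineers, $(0.7,0.7,0.3)$ for economists and $(0.55,0.45,0.45)$ for managers. Take $\ts=\theta_V$ and $\tf=\theta_T$, so that $D_\infty=\log(7/3)$.

For an engineer, $Y_j^{\ts\tf}=\log(7/3)$ with probability $0.7$. For any $\alpha,\beta$, she also has $Y_j^{\alpha\beta}\ge0$ with $\PP^\alpha$-probability at least $0.7$. These events meet under every coupling. Hence
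\[
h_\star\approx0.339,\qquad D_2=\log\tfrac{37}{21}\approx0.566,\qquad\Gamma=\log\tfrac73\approx0.847.
\]
On a complete graph with many members in each role, all members can reliably sustain a rate close to $0.847$. Under the hypotheses of \cite{ORC}, no member exceeds $D_2$, whatever the size of the committee.

\section{Discussion and Future Work}\label{sec:discussion}

\paragraph{Small neighborhoods.} Theorem~\ref{thm:barrier} holds on every strongly connected network, but we match it only as $m$ grows. The optimal sustained rate on a fixed small network remains open.

\paragraph{Subsets of states.} For $K\ge3$, Theorem~\ref{thm:barrier} uses reliability on two-element subsets of $\Theta$. We do not determine the optimum for rules that need only learn on the full set.

\paragraph{Knowledge of the likelihoods.} The rule in Theorem~\ref{thm:sharp} uses the likelihoods of all types and the types of the panel members. It shows what a designer can achieve, whereas agents in \cite{ORC} need only their own likelihoods.

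\paragraph{Transients.} Our rates are asymptotic. The fast schedules may spend a long time near a false consensus, and we make no claim about their error probabilities.

\section{Conclusion}\label{sec:conclusion}

For monotone rules that are homogeneous of degree one, the need to recover from a false consensus limits the rate that all agents can sustain. The limit is at most the transport cost $\Gamma$, and it approaches $\Gamma$ when every agent hears many neighbors of each type. The bound $\bar h$ answers a different question: on the complete graph it is the exact peak rate of reliable time-varying rules.

\appendix

\section{Appendix: Proofs of Theorems \ref{thm:barrier} and \ref{thm:sharp}}\label{app:A}

Throughout, $\|\cdot\|$ is the maximum norm and inequalities between vectors are coordinatewise. Let $L>0$ be the largest value of any $|Y_j^{\alpha\beta}|$, and let $C_0=Ke^L\ge2$.

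A function $f$ is \emph{topical} if it is nondecreasing and $f(z+c\one)=f(z)+c$ for all $c\in\R$. If such a function depends only on the coordinates in $J$, then
\begin{equation}\label{eq:top}
\min_{j\in J}(z_j-z_j')\le f(z)-f(z')\le\max_{j\in J}(z_j-z_j').
\end{equation}
This standard fact \cite{CT} follows by comparing $z$ with translates of $z'$. By Hypothesis~\ref{h1}, the functions $F_{i,t}(z)=\log\psi_{i,t}(e^z)$ are topical and vanish at $0$. Put $F_t=(F_{i,t})_{i\in\cN}$ and $z_t(\theta)=\log\mu_t(\theta)$. For any states $\theta,\beta$, define the \emph{unnormalized process}
\[
U_0^{\theta\beta}=0,\qquad U_{t+1}^{\theta\beta}=F_t(U_t^{\theta\beta})+Y_{t+1}^{\theta\beta}.
\]
It describes the log-beliefs in $\theta$ while everyone is nearly certain of $\beta$.

\begin{lemma}\label{lem:lin}
Run \eqref{eq:update} on $\Theta'\subseteq\Theta$ from positive priors. Fix $\beta\in\Theta'$ and put $d_t=\max_i(1-\mu_{it}(\beta))$. There are vectors $e_t$, with $\|e_t\|\le C_0d_t$ whenever $d_t\le1/2$, such that for all $\theta\in\Theta'$,
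\begin{equation}\label{eq:lin}
z_{t+1}(\theta)=F_t(z_t(\theta))+Y_{t+1}^{\theta\beta}+e_t.
\end{equation}
Consequently,
\begin{equation}\label{eq:compare}
\min_jz_{j0}(\theta)-\sum_{s<t}\|e_s\|\ \le\ z_{it}(\theta)-U_{it}^{\theta\beta}\ \le\ \max_jz_{j0}(\theta)+\sum_{s<t}\|e_s\|.
\end{equation}
In particular, $z_t(\theta)=U_t^{\theta\beta}+o(t)$ on the event $\{d_t\to0\}$.
\end{lemma}

\begin{proof}
Divide the numerator and denominator of \eqref{eq:update} by $\ell_i^\beta(\omega_{i,t+1})$. This gives \eqref{eq:lin} with
\[
\exp(-e_{it})=\sum_{\theta'\in\Theta'}\psi_{i,t}(\mu_t(\theta'))\exp\bigl(Y_{i,t+1}^{\theta'\beta}\bigr).
\]
The term $\theta'=\beta$ lies in $[1-d_t,1]$, and every other term lies in $[0,e^Ld_t]$. Since $-\log(1-d)\le2d$ for $0\le d\le1/2$, the bound on $e_t$ follows. Induction using \eqref{eq:top} gives \eqref{eq:compare}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:barrier}}\label{app:barrier}

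Let $\alpha,\beta,\pi$ attain the minimum defining $W=W(\ts,\tf)$. Draw i.i.d.\ pairs $(\omega_t,\omega_t')$ from $\pi$. The first sequence has law $\PP^{\ts}$ and the second has law $\PP^\alpha$. Construct $U^{\tf\ts}$ from the first and $U^{\alpha\beta}$ from the second. Since $Y^{\tf\ts}=-Y^{\ts\tf}$, induction using \eqref{eq:top} gives
\begin{equation}\label{eq:couple}
\max_i\bigl(U_{it}^{\alpha\beta}-U_{it}^{\tf\ts}\bigr)\le\sum_{s=1}^t\max_j\bigl[Y_j^{\alpha\beta}(\omega_s')+Y_j^{\ts\tf}(\omega_s)\bigr].
\end{equation}
By the strong law, the right side is $Wt+o(t)$ almost surely.

Suppose that $\min_i\underline r_i>W$ with positive probability. Reliability and Lemma~\ref{lem:lin} give $\underline r_i=-\limsup_tU_{it}^{\tf\ts}/t$ almost surely. By \eqref{eq:couple}, we then have $\limsup_t\max_iU_{it}^{\alpha\beta}/t<0$ with positive probability. This excludes $\alpha=\beta$, since $U^{\alpha\alpha}\equiv0$. It also gives constants $c,M>0$ for which the event
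\[
E=\{U_{it}^{\alpha\beta}\le M-ct\text{ for all }i,t\}
\]
has positive $\PP^\alpha$-probability.

Run \eqref{eq:update} on $\{\alpha,\beta\}$ with the signals $\omega_t'$ and priors $\mu_{i0}(\alpha)=a$. Choose $a>0$ so small that $C_0ae^{M+1}\le1-e^{-c}$. Here $d_t=\max_i\mu_{it}(\alpha)$. We claim that on $E$,
\[
d_t\le ae^{M+1-ct}\qquad\text{for all }t.
\]
If this holds at all times $s<t$, then $d_s\le1/C_0\le1/2$ and $\sum_{s<t}\|e_s\|\le1$. Inequality \eqref{eq:compare} then gives it at time $t$. Thus every belief in the true state $\alpha$ tends to zero on $E$, which contradicts reliability. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We construct the rule, estimate its unnormalized processes, and then prove that it learns from all positive priors.

\subsubsection*{Construction of the rule}

Let $P=\cT\times\{1,\dots,m\}$ be a panel of $N=m|\cT|$ agents. A profile of panel signals is \emph{$\theta$-typical} if, for each type $\tau$, the empirical law of its $m$ signals is within $\delta$ of $\ell_\tau^\theta$ in the maximum norm. Define
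\[
B(z)=-2\log\Bigl(\frac1N\sum_{j\in P}e^{-z_j/2}\Bigr),\qquad H(\alpha,\theta)=\sum_{\tau\in\cT}h_\tau(\alpha,\theta).
\]
The function $B$ is smooth and topical, $B(0)=0$, and $B(z)\le\frac1N\sum_jz_j$.

\begin{lemma}\label{lem:typ}
There are $\delta,c_1>0$, depending only on $\cT$, such that the following hold for all $m$, all $\alpha,\beta\in\Theta$ and every $\alpha$-typical profile $\omega'$.
\begin{itemize}
\item[(i)] If $\theta\ne\theta'$ and $\omega$ is $\theta$-typical, then $\max_{j\in P}[Y_j^{\theta\theta'}(\omega)+Y_j^{\alpha\beta}(\omega')]\ge\Gamma(\theta,\theta')$.
\item[(ii)] If $\beta\ne\alpha$, then $B(Y^{\alpha\beta}(\omega'))\ge c_1$.
\item[(iii)] If $\theta\ne\beta$ and $H(\alpha,\theta)\ge H(\alpha,\beta)$, then $B(Y^{\theta\beta}(\omega'))\le-c_1$.
\end{itemize}
\end{lemma}

\begin{proof}
There are finitely many tuples of states, so we may treat them separately.

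(i) By the definition of $\Gamma$, there is a type $\tau$ for which no coupling of $\ell_\tau^\theta$ and $\ell_\tau^\alpha$ is supported on
\[
Z=\{(u,u'):Y_\tau^{\theta\theta'}(u)+Y_\tau^{\alpha\beta}(u')<\Gamma(\theta,\theta')\}.
\]
The pairs of marginals of laws supported on $Z$ form a compact, possibly empty, set that omits $(\ell_\tau^\theta,\ell_\tau^\alpha)$. Take $\delta$ smaller than the distance from this point to that set. Then the joint empirical law of $(\omega_j,\omega_j')$ over the agents of type $\tau$ cannot be supported on $Z$.

(ii) and (iii). The value $B(Y^{\theta\beta}(\omega'))$ is a continuous function of the empirical laws, and this function does not depend on $m$. At the exact laws $\ell_\tau^\alpha$ it equals
\[
b=-2\log\Bigl(\frac1{|\cT|}\sum_\tau\E^\alpha e^{-Y_\tau^{\theta\beta}/2}\Bigr).
\]
If $\theta=\alpha\ne\beta$, the expectations are $\sum_u(\ell_\tau^\alpha(u)\ell_\tau^\beta(u))^{1/2}\le1$, with strict inequality for some type. Hence $b>0$. In case (iii), $Y_\tau^{\theta\beta}$ is nonconstant for some type. The strict form of Jensen's inequality gives
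\[
b<\frac1{|\cT|}\sum_\tau\E^\alpha Y_\tau^{\theta\beta}=\frac{H(\alpha,\beta)-H(\alpha,\theta)}{|\cT|}\le0.
\]
Both claims follow by continuity.
\end{proof}

Fix $\delta$ and $c_1$ as in the lemma, and set
\[
\lambda=\frac{\delta^2m}{2L},\qquad\eps=\frac{\log(2N)}{\lambda}=O\Bigl(\frac{\log m}m\Bigr),\qquad\eta=\frac\eps{2L}.
\]
By Hoeffding's inequality, a panel profile drawn in state $\theta$ fails to be $\theta$-typical with probability at most $2\sum_\tau|\Omega_\tau|e^{-2\delta^2m}$. Choose $m_0$ so that, for $m\ge m_0$, this is at most $e^{-\delta^2m}$, and also $4\eps\le c_1$ and $\eta<1$. In particular, typical profiles exist.

Define on $\R^P$ the topical function
\[
Q_0(z)=\min_{\theta\ne\theta'}\ \min_{\omega\ \theta\text{-typical}}\Bigl\{\max_{j\in P}\bigl[z_j+Y_j^{\theta\theta'}(\omega)\bigr]-\Gamma(\theta,\theta')\Bigr\}.
\]
This is a one-sided version of McShane's extension formula \cite{McShane}. For an $\alpha$-typical profile $\omega$,
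\begin{equation}\label{eq:Q}
Q_0(Y^{\theta\alpha}(\omega))\le-\Gamma(\alpha,\theta)\quad(\theta\ne\alpha),\qquad Q_0(Y^{\alpha\beta}(\omega))\ge0\quad(\beta\in\Theta).
\end{equation}
The first inequality comes from the term indexed by $(\alpha,\theta,\omega)$. The second is Lemma~\ref{lem:typ}(i). Taking $\beta=\alpha$ gives $Q_0(0)\ge0$.

Convolve $Q_0$ with a smooth probability density supported in $[-\eps,\eps]^P$, and add $5\eps$. The result $Q$ is smooth and topical, and $Q_0+4\eps\le Q\le Q_0+6\eps$ by \eqref{eq:top}. Now set
\[
T=B-\chi(B-Q),\qquad\chi(s)=s_+-\eps\tanh(s_+/\eps),\qquad s_+=\max\{s,0\}.
\]
The function $\chi$ is $C^2$ with $0\le\chi'<1$. Hence $T$ is $C^2$, and its gradient is a convex combination of those of $B$ and $Q$, so $T$ is topical. Considering separately $B\le Q$ and $B>Q$ gives
\begin{equation}\label{eq:T}
\min\{B,Q\}\le T\le\min\{B,Q+\eps\},\qquad T(0)=0.
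\end{equation}

Each agent $i$ chooses $P_i\subseteq\cN_i$ with exactly $m$ agents of each type, and identifies it with $P$ in a way that preserves types. At all times she uses $\psi_i(x)=\exp F_i(\log x)$, where
\begin{equation}\label{eq:rule}
F_i(z)=(1-\eta)\,T(z|_{P_i})+\frac\eta{|\cN_i|}\sum_{j\in\cN_i}z_j.
\end{equation}
This schedule is regular, and $\partial_jF_i\ge\eta/n$ for $j\in\cN_i$. Since $T\le B$, we also have
\begin{equation}\label{eq:geo}
\psi_i(x)\le\prod_{j\in\cN_i}x_j^{w_{ij}}
\end{equation}
for some positive weights $w_{ij}$ that sum to one over $j\in\cN_i$.

\subsubsection*{Growth of the unnormalized processes}

An atypical panel can affect the whole network. The next lemma shows that all such panels together change the growth rate by at most $\eps$, whatever the value of $n$.

\begin{lemma}\label{lem:growth}
Fix states $\alpha,\theta,\beta$. Suppose that, for every $i$, we have $F_i(Y^{\theta\beta}(\omega))\le b$ whenever $\omega|_{P_i}$ is $\alpha$-typical. Then $\limsup_tU_{it}^{\theta\beta}/t\le b+\eps$ for all $i$, $\PP^\alpha$-almost surely. If the hypothesis holds with $\ge b$ instead, then $\liminf_tU_{it}^{\theta\beta}/t\ge b-\eps$.
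\end{lemma}

\begin{proof}
Omit the superscripts and put $V_t=F(U_t)$. Then $V_0=0$ and $U_t=V_{t-1}+Y_t$. By \eqref{eq:top} and \eqref{eq:rule},
\[
V_{it}\le F_i(Y_t)+(1-\eta)\max_{j\in P_i}V_{j,t-1}+\frac\eta{|\cN_i|}\sum_{j\in\cN_i}V_{j,t-1}.
\]
Convexity of the exponential gives
\[
e^{\lambda V_{it}}\le e^{\lambda F_i(Y_t)}\Bigl[(1-\eta)\sum_{j\in P_i}e^{\lambda V_{j,t-1}}+\frac\eta{|\cN_i|}\sum_{j\in\cN_i}e^{\lambda V_{j,t-1}}\Bigr].
\]
We always have $|F_i(Y_t)|\le L$. In particular $b\ge-L$, and so
\[
\E^\alpha e^{\lambda F_i(Y_t)}\le e^{\lambda b}+e^{-\delta^2m}e^{\lambda L}=e^{\lambda b}+e^{-\lambda L}\le2e^{\lambda b}.
\]
Since $Y_t$ is independent of $V_{t-1}$, induction gives
\[
\max_i\E^\alpha e^{\lambda V_{it}}\le(2Ne^{\lambda b})^t=e^{\lambda(b+\eps)t}.
\]
Markov's inequality and the Borel--Cantelli lemma yield $\limsup_tV_{it}/t\le b+\eps$. The same holds for $U_{it}$, because $Y_t$ is bounded. For the second assertion, repeat the argument with $-V_t$ and $-F_i(Y_t)$, using the lower bound in \eqref{eq:top}.
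\end{proof}

If $\|z\|\le L$, then $|F_i(z)-T(z|_{P_i})|\le2L\eta=\eps$. Combine this with \eqref{eq:Q}, \eqref{eq:T} and Lemma~\ref{lem:typ}. When $\omega|_{P_i}$ is $\alpha$-typical, we obtain
\[
F_i(Y^{\theta\alpha})\le-\Gamma(\alpha,\theta)+8\eps,\qquad F_i(Y^{\alpha\beta})\ge3\eps,\qquad F_i(Y^{\theta\beta})\le-3\eps,
\]
respectively in the three cases listed below. Lemma~\ref{lem:growth} then gives, $\PP^\alpha$-almost surely and for every $i$,
\begin{align}
\limsup_tU_{it}^{\theta\alpha}/t&\le-\Gamma(\alpha,\theta)+9\eps&&\text{if }\theta\ne\alpha,\label{eq:speed}\\
\liminf_tU_{it}^{\alpha\beta}/t&\ge2\eps&&\text{if }\beta\ne\alpha,\label{eq:invade}\\
\limsup_tU_{it}^{\theta\beta}/t&\le-2\eps&&\text{if }\theta\ne\beta,\ H(\alpha,\theta)\ge H(\alpha,\beta).\label{eq:decay}
\end{align}
Once reliability is known, \eqref{eq:speed} and Lemma~\ref{lem:lin} give $\underline r_i\ge\Gamma(\ts,\tf)-9\eps$, which is the claimed rate.

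\subsubsection*{Reliability}

By \eqref{eq:invade}, the truth grows near every false consensus. We must still exclude cycling among false states and permanent uncertainty. We combine growth rates near a consensus with an accessibility argument, a method familiar from stochastic population models \cite{BS}. Fix $\Theta'$ with at least two elements, a true state $\alpha\in\Theta'$, and positive priors. From here on, constants may depend on the network and the priors.

\begin{lemma}[Bounded disagreement]\label{lem:dis}
There is a deterministic $\Delta$ such that $\mu_{it}(\theta)\ge e^{-\Delta}\mu_{jt}(\theta)$ for all $i,j,t,\theta$.
\end{lemma}

\begin{proof}
Put $x_t=z_t(\theta')-z_t(\theta)$. As in \cite[Theorem 2]{ORC}, integrating the Jacobian of $F$ along the segment from $z_t(\theta)$ to $z_t(\theta')$ gives
\[
x_{t+1}=\tilde E_tx_t+Y_{t+1}^{\theta'\theta}.
\]
The matrix $\tilde E_t$ is row-stochastic, and its $(i,j)$ entry is at least $\eta/n$ for $j\in\cN_i$. Every product of $n$ consecutive matrices therefore has all entries at least $(\eta/n)^n$. Writing $\operatorname{osc}x=\max_ix_i-\min_ix_i$, we get
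\[
\operatorname{osc}x_{t+n}\le\bigl(1-(\eta/n)^n\bigr)\operatorname{osc}x_t+2nL.
\]
Also $\operatorname{osc}x_{t+1}\le\operatorname{osc}x_t+2L$. Hence $\operatorname{osc}x_t$ is bounded by a deterministic $\Delta$, uniformly in $t,\theta,\theta'$. Summing $e^{x_{it}}\le e^\Delta e^{x_{jt}}$ over $\theta'$ gives $1/\mu_{it}(\theta)\le e^\Delta/\mu_{jt}(\theta)$.
\end{proof}

\begin{lemma}[Accessibility]\label{lem:access}
Fix $\beta\in\Theta'$ and $a\in(0,1/2)$, and put $g(\mu)=\min_i\mu_i(\beta)$. There is $p>0$ such that, from any positive beliefs with $g\ge a$, the process reaches $\{g\ge1-a\}$ with $\PP^\alpha$-probability at least $p$.
\end{lemma}

\begin{proof}
By \eqref{eq:geo}, $\psi_i$ extends continuously to $[0,\infty)^n$, with value zero when a coordinate in $\cN_i$ vanishes. For each signal profile, the update is then a continuous map of $\{g>0\}$ into itself, where beliefs in states other than $\beta$ may now vanish. Put
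\[
S_i=\sum_\theta\psi_i(\mu(\theta)),\qquad\bar\ell_i=\frac1{S_i}\sum_\theta\psi_i(\mu(\theta))\,\ell_i^\theta.
\]
By \eqref{eq:geo} and the inequality of arithmetic and geometric means, $S_i\le1$. Equality requires all agents in $\cN_i$ to hold the same belief.

Call a profile $\omega$ \emph{favorable} at $\mu$ if $\ell_i^\beta(\omega_i)\ge\bar\ell_i(\omega_i)$ for every $i$. One exists, because $\ell_i^\beta$ and $\bar\ell_i$ are probability laws. After a favorable profile, the new beliefs satisfy
\begin{equation}\label{eq:fav}
\mu_i'(\beta)=\frac{\psi_i(\mu(\beta))}{S_i}\,\frac{\ell_i^\beta(\omega_i)}{\bar\ell_i(\omega_i)}\ \ge\ \psi_i(\mu(\beta))\ \ge\ g(\mu).
\end{equation}

Let $g(\mu)=q\in(0,1)$. We claim that some sequence of $n+2$ profiles makes $g$ strictly larger than $q$. Along favorable profiles, all beliefs in $\beta$ stay at least $q$. By strict monotonicity, a belief above $q$ stays above $q$, and this property spreads to all agents within $n$ steps. So if the claim fails, all beliefs in $\beta$ equal $q$ throughout every sequence of two favorable profiles.

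Equality then holds in \eqref{eq:fav} at both steps. At the first step this gives $S_i=1$ for all $i$, so by connectivity all agents start from a common belief $\nu$. It also shows that no signal $u$ has $\ell_i^\beta(u)>\bar\ell_i(u)$. Thus $\ell_i^\beta=\bar\ell_i$, and every first profile is favorable. Equality at the second step now implies that the agents agree after every first profile. However, $\nu(\theta)>0$ for some $\theta\ne\beta$. An agent who distinguishes $\theta$ from $\beta$ has two signals that lead to different posteriors, and changing her signal does not change the other agents' posteriors. Since $n\ge2$, this is a contradiction, and the claim holds.

The largest increase of $g$ over all sequences of $n+2$ profiles is a continuous function of $\mu$. It is positive on the compact set $\{a\le g\le1-a\}$, and hence at least some $c>0$ there. Thus $\{g\ge1-a\}$ can be reached within $(n+2)\lceil1/c\rceil$ steps. By Hypothesis~\ref{h3}, the probability of each profile is bounded below, which proves the lemma.
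\end{proof}

List $\Theta'$ as $\theta_1=\alpha,\theta_2,\dots$ in nondecreasing order of $H(\alpha,\cdot)$. By \eqref{eq:decay}, there is $M\ge0$ such that the event
\[
E=\bigl\{U_{it}^{\theta_l\theta_k}\le M-\tfrac32\eps t\text{ for all }i,t\text{ and all }l>k\bigr\}
\]
has probability at least $1/2$. Put $a_0=\min\{1/2,\eps/C_0\}$ and $a_1=a_0e^{-M}/(2K)$.

Fix $k$ and define $d_t$ with $\beta=\theta_k$. Consider a process started from any positive beliefs with $d_0\le a_1$, and let $\sigma=\inf\{t:d_t>a_0\}$. We have $\|e_s\|\le\eps$ for $s<\sigma$. On $E$, inequality \eqref{eq:compare} therefore gives
\begin{equation}\label{eq:worse}
\sum_{l>k}\mu_{it}(\theta_l)\le\frac{a_0}2e^{-\eps t/2}\qquad\text{for all $i$ and all finite }t\le\sigma.
\end{equation}
There are two cases.
\begin{itemize}
\item If $k=1$, then \eqref{eq:worse} bounds $d_t$. Hence on $E$ we have $\sigma=\infty$, and all agents learn $\alpha$.
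\item If $k\ge2$, then $\sigma<\infty$ almost surely. Otherwise \eqref{eq:compare} and \eqref{eq:invade} would give $\log\mu_{it}(\alpha)\to+\infty$. By \eqref{eq:worse}, on $E$ some agent has $\sum_{l<k}\mu_{i\sigma}(\theta_l)\ge a_0/2$.
\end{itemize}

Return to the original priors, and let $\mathcal F_t$ be generated by the signals up to time $t$. For $k=1$, let $J_t$ be the event that all agents learn $\alpha$. For $k\ge2$, let $J_t$ be the event that $\sum_{l<k}\mu_{is}(\theta_l)\ge a_0/2$ for some $i$ and some $s\ge t$. In both cases $J_t$ is nonincreasing in $t$.

Let $a>0$. If $\max_i\mu_{it}(\theta_k)\ge a$, then Lemmas~\ref{lem:dis} and~\ref{lem:access} show that the process later reaches $\{d\le a_1\}$ with probability bounded below. The schedule is time-invariant, so the strong Markov property and the two cases above give $p(a)>0$ such that
\[
\PP^\alpha(J_t\mid\mathcal F_t)\ge p(a)\qquad\text{on }\{\max_i\mu_{it}(\theta_k)\ge a\}.
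\]
Let $A_k=\{\limsup_t\max_i\mu_{it}(\theta_k)>0\}$. For each fixed $u$, we have $\limsup_t\PP^\alpha(J_u\mid\mathcal F_t)>0$ on $A_k$. L\'evy's zero--one law implies that $J_u$ occurs almost surely on $A_k$. Thus, up to null sets, $A_1$ implies learning, and $A_k\subseteq\bigcup_{l<k}A_l$ for $k\ge2$. Since beliefs sum to one, some $A_k$ always occurs. Hence $A_1$ occurs almost surely, and the schedule is reliable. \qed

\section{Appendix: Remaining Proofs}\label{app:B}

\subsection{Proof of Proposition \ref{prop:curv}}\label{app:curv}

Jensen's inequality gives $h_\star\le D_2$, and $\Gamma\le D_\infty$ was noted in Section~\ref{sec:model}. Let $(\alpha,\beta)$ attain the minimum defining $\Gamma$. Each agent $j$ then has a coupling under which $Y_j^{\ts\tf}\le\Gamma-Y_j^{\alpha\beta}$ almost surely. Therefore
\[
\E^{\ts}e^{Y_j^{\ts\tf}}\le e^\Gamma\,\E^\alpha e^{-Y_j^{\alpha\beta}}=e^\Gamma,
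\]
which gives $D_2\le\Gamma$.

Under the hypotheses of \cite{ORC}, Lemma~1 of that paper states that
\[
\frac1{\psi_{i,t}(1/x_1,\dots,1/x_n)}\le\sum_j\partial_j\psi_{i,t}(\one)\,x_j.
\]
The coefficients are nonnegative and sum to one. For $U=U^{\tf\ts}$ it follows that
\[
e^{-U_{i,t+1}}\le e^{Y_{i,t+1}^{\ts\tf}}\sum_j\partial_j\psi_{i,t}(\one)\,e^{-U_{jt}}.
\]
By induction, $\E^{\ts}e^{-U_{it}}\le e^{D_2t}$. Markov's inequality and the Borel--Cantelli lemma give $\limsup_t(-U_{it}/t)\le D_2$ almost surely. The agents learn almost surely by \cite[Theorem 1]{ORC}, so our Lemma~\ref{lem:lin} gives $\overline r_i\le D_2$. \qed

\subsection{Proof of Theorem \ref{thm:peak}}\label{app:peak}

(i) Write $U=U^{\tf\ts}$. By \eqref{eq:top}, $F_{i,t}(z)\ge\min_{j\in\cN_i}z_j$. Iterating gives $-U_{it}\le\Lambda_{0,t}$, and Lemma~\ref{lem:lin} completes the proof.

(ii) Regularity is immediate. Let $A$ be the matrix with entries $a_{ij}=1/|\cN_i|$ for $j\in\cN_i$, and zero otherwise. Since $\rho_t\le0$, we have $F_t(z)\le Az$, with equality when $\rho_t=0$. Put $s_k=kt_k$.

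\emph{Reliability.} Fix $\Theta'\ni\ts$ and positive priors. For each false $\theta\in\Theta'$, let
\[
x_t=z_t(\ts)-z_t(\theta),\qquad R_t=\sum_{s=1}^tA^{t-s}Y_s^{\ts\theta},\qquad w_t=z_t(\theta)+R_t.
\]
The matrix $A$ is primitive, so $A^t\to\one v^\top$ geometrically for a positive probability vector $v$. By the strong law, $R_{it}/t\to\sum_jv_jh_j(\ts,\theta)>0$ almost surely. Choose $c>0$ so that all these limits exceed $3c$.

By \eqref{eq:top}, $\|x_t\|\le\|x_0\|+Lt$ for all $t$. For $t_k\le t<s_k$ the rule is log-linear, so $x_{t+1}-R_{t+1}=A(x_t-R_t)$. Since $z_t(\ts)\le0$, it follows that
\[
\max_iw_{i,s_k}\le\|R_{s_k}-x_{s_k}\|\le\|x_0\|+2Lt_k=o(s_k).
\]
Almost surely, we can therefore choose $k$ such that, for every false $\theta$,
\[
w_{s_k}\le cs_k\one,\qquad R_t\ge3ct\one\ \ \text{for }t\ge s_k,\qquad C_0K\sum_{t\ge s_k}e^{1-2ct}\le1.
\]
Apply \eqref{eq:lin} with $\beta=\ts$. It gives $w_{t+1}\le Aw_t+e_t$ for all $t$. We claim that $d_t\le Ke^{1-2ct}$ for all $t\ge s_k$. If this holds on $[s_k,t)$, then $\sum_{s_k\le s<t}\|e_s\|\le1$. Hence $w_t\le(cs_k+1)\one$ and $z_t(\theta)\le(1-2ct)\one$, which gives the claim at time $t$. Thus $d_t\to0$.

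\emph{Rate.} For $s_k\le t<t_{k+1}$, we have $F_{i,t}(z)\le\min_{j\in\cN_i}z_j+(\log n)/k$. Also $\|U_{s_k}\|\le Ls_k$. Let $\Lambda^{(i)}_{u,t}$ be the maximum defining $\Lambda_{u,t}$, restricted to sequences with $j_t=i$. For $s_k<t<t_{k+1}$, iteration gives
\[
-U_{it}\ge\Lambda^{(i)}_{s_k,t}-Ls_k-\frac{t\log n}k.
\]
By strong connectivity, any admissible sequence can be made to end at $i$ by changing at most its last $n$ entries. Hence
\[
\Lambda^{(i)}_{s_k,t}\ge\Lambda_{s_k,t}-2nL\ge\Lambda_{0,t}-Ls_k-2nL.
\]
For $k^2t_k\le t<t_{k+1}$ we have $s_k/t\le1/k$. Together with (i) and Lemma~\ref{lem:lin}, this proves convergence along $\mathcal D$.

Finally, the sum of $1/t$ over $[t_k,k^2t_k)$ is at most $1+2\log k$. For $t_k\le u<t_{k+1}$, the times up to $u$ outside $\mathcal D$ therefore contribute $O(k\log k)$, whereas $\log u\ge k^2\log2$. \qed

\subsection{Proof of Theorem \ref{thm:cautious}}\label{app:cautious}

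Let $\bar z$ and $\bar z_\cS$ be the averages of a vector $z$ over $\cN$ and over $\cS$. Agents outside $\cS$ use $\psi_{i,t}=M_{i,-(t+1)}$. Agents in $\cS$ use
\[
F_{i,t}(z)=\bar z_\cS+\frac1{t+1}\tanh\bigl((t+1)(\bar z-\bar z_\cS)\bigr).
\]
The gradient of this function is a convex combination of the gradients of the two averages. The coefficient of the gradient of $\bar z$ is positive, and equals one at $z=0$. The schedule is therefore regular, with all weights equal to $1/n$.

Fix $\Theta'\ni\ts$ and positive priors. For a false $\theta$, put $x_t=z_t(\ts)-z_t(\theta)$. For $i\in\cS$,
\[
x_{i,t+1}=\frac1{|\cS|}\sum_{j\in\cS}x_{jt}+Y_{i,t+1}^{\ts\theta}+O\Bigl(\frac1{t+1}\Bigr).
\]
Averaging over $i\in\cS$ and applying the strong law gives $x_{it}/t\to|\cS|^{-1}\sum_{j\in\cS}h_j(\ts,\theta)>0$ for $i\in\cS$. Thus $b_t=\max_{j\in\cS}(1-\mu_{jt}(\ts))$ tends to zero almost surely.

For $i\notin\cS$,
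\begin{equation}\label{eq:softmin}
\min_jx_j\le\psi_{i,t}(x)\le n^{1/(t+1)}\min_jx_j\qquad\text{for all }x\in(0,\infty)^n.
\end{equation}
Put $u_t=\max_{j\in\cN}1/\mu_{jt}(\ts)\ge1$. By \eqref{eq:update} and \eqref{eq:softmin}, we have $1/\mu_{i,t+1}(\ts)\le1+nC_0b_tu_t$ for $i\notin\cS$. For $i\in\cS$, the same quantity tends to one. Hence $u_{t+1}\le1+o(1)u_t$. This implies first that $u_t$ is bounded and then that $u_t\to1$, so the schedule is reliable.

Finally, write $U=U^{\tf\ts}$ and $\underline U_t=\min_{j\notin\cS}U_{jt}$. By \eqref{eq:softmin}, for $i\notin\cS$,
\[
U_{i,t+1}\le\underline U_t-Y_{i,t+1}^{\ts\tf}+\frac{\log n}{t+1}.
\]
Minimizing over $i\notin\cS$, summing over time and using the strong law gives
\[
\limsup_t\underline U_t/t\le-\E^{\ts}\max_{j\notin\cS}Y_j^{\ts\tf}.
\]
The previous inequality transfers this bound to each $U_{it}$ with $i\notin\cS$. Lemma~\ref{lem:lin} completes the proof. \qed

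\end{document}
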